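# Minimax Limits of Debiasing a Black-Box Precision Matrix Estimator in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased inference for Gaussian graphical models starts from an initial estimator of the precision matrix and usually requires its error to be $o(n^{-1/4})$. We determine what can be achieved for a general error level. The initial estimator is independent of the $n$ observations, and the $p\times p$ precision matrix is known only to lie within relative spectral distance $\delta$ of it, with $\delta$ bounded away from one. If $\delta$ or $n/p$ is polynomially small in $n$, the normalized minimax mean squared error for one entry is of order $\sum_{r\ge0}\min\{p^r/n^{r+1},\delta^{2r+2}\}$. If $p/n\to\gamma_0<\infty$ and $n^{-1/(2k)}\ll\delta\ll n^{-1/(2k+2)}$, the classical efficiency bound is multiplied by exactly $1+\gamma_0+\dots+\gamma_0^{k-1}$, and an explicit asymptotically normal estimator attains it. If $\delta$ is fixed and $1<\gamma_0<\infty$, the risk is $n^{-\omega+o(1)}$, where $\omega<1$ is an explicit ratio of elliptic integrals. The lower bounds come from a prior that turns the problem into the extrapolation of a rational function. We also treat matrix $\ell_1$ errors and contrasts across graphs.

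**Key words and phrases:** Debiasing, Gaussian graphical models, Higher-order influence functions, Minimax lower bounds, Multi-graph models.

## 1. Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix $\Theta=\Sigma^{-1}$. Inference on an edge typically has two stages. One computes an initial estimator $\widehat\Theta$, and then applies the correction $2\widehat\Theta-\widehat\Theta\widehat\Sigma\widehat\Theta$ of Janková and van de Geer (2015), where $\widehat\Sigma$ is the sample covariance matrix.

For several related graphs, Zheng et al. (2026) treat the first stage as a black box. Their inference applies to any initial estimator whose matrix $\ell_1$ error is both $o(n^{-1/4})$ and $o\{(\log p)^{-1/2}\}$. As their Remark 2 explains, the other graphs then contribute only through the initial estimator. This raises the question of how much an initial estimator of a given accuracy is worth. Are the two conditions necessary, and what is the best correction when they fail?

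Balakrishnan et al. (2023) formalized such questions as structure-agnostic minimax problems and proved that first-order corrections are optimal for several nonparametric functionals. Jin et al. (2025), Gu et al. (2026) and Hu and Simchi-Levi (2026) study related questions for partially linear models. Higher-order corrections based on U-statistics go back to Robins et al. (2008).

The closest work without an initial estimator concerns regression with unknown design covariance. Kong and Valiant (2018) combine U-statistics with polynomial approximation and bound, from above and below, the sample size needed for a prescribed accuracy. Verzelen and Gassiat (2018) show that the explained variance cannot be estimated consistently when $p$ is polynomially larger than $n$. Chen et al. (2024) obtain root-$n$ inference in proportional dimension, assuming a known covariance when $p>n$. Our estimators use the ideas of Robins et al. and of Kong and Valiant. We know of no earlier result giving the rates, constants or exponents below.

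Our results are as follows. The first three concern an independent initial estimator with relative spectral error $\delta$ bounded away from one, and assume no sparsity.

1. We find the minimax risk for one entry up to constants whenever $\delta$ or $n/p$ is polynomially small. Corrections of every order are optimal in turn.
2. We find the exact efficiency bound in the regimes where variance dominates, with matching confidence intervals. For $n^{-1/2}\ll\delta\ll1$, the classical variance is attainable if and only if $\min(n\delta^4,p/n)\to0$.
3. For fixed $\delta$ and $p/n\to\gamma_0\in(1,\infty)$, we find the exact exponent of the risk. This case is the estimation of a precision entry under eigenvalue bounds alone, and the rate is polynomial but slower than root-$n$. We also determine the risk up to $n^{o(1)}$ in all remaining regimes.
4. For matrix $\ell_1$ errors, a refit removes the $n^{-1/4}$ condition. The logarithmic condition has the right order when $p$ is polynomially larger than $n$.

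We write $\|A\|$, $\|A\|_1$ and $\|A\|_{\max}$ for the spectral norm, the largest absolute column sum and the largest absolute entry. The symbol $\preceq$ denotes the positive semidefinite order. We put $(n)_r=n(n-1)\cdots(n-r+1)$, and $\sum^*$ denotes a sum over distinct indices in $\{1,\dots,n\}$. Limits are taken as $n\to\infty$, with $p\ge2$ and $\delta$ allowed to depend on $n$.

## 2. Methodology

We begin with one group. Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Theta^{-1})$ in $\mathbb R^p$, and put $\gamma=p/n$.

### 2.1 The Black-Box Model

Let $\widehat\Theta\succ0$ be independent of the sample. It may, for example, be computed from other groups. We condition on it and define

$$\mathcal N(\widehat\Theta,\delta)=\{\Theta:(1-\delta)\widehat\Theta\preceq\Theta\preceq(1+\delta)\widehat\Theta\}.$$

Fix an entry $(j,l)$, possibly diagonal, and let $\hat\tau^2=\widehat\Theta_{jj}\widehat\Theta_{ll}+\widehat\Theta_{jl}^2$. The normalized minimax risk is

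$$\mathcal R=\inf_T\ \sup_{\Theta\in\mathcal N(\widehat\Theta,\delta)}\ \hat\tau^{-2}\,\mathbb E_\Theta(T-\Theta_{jl})^2, \tag{2.1}$$

where $T$ ranges over all functions of the sample, $\widehat\Theta$ and $\delta$. Classical efficiency corresponds to $n\mathcal R\to1$.

### 2.2 Debiasing of Order k

For $0\le k\le n$, define

$$\widetilde\Theta^{[k]}=\widehat\Theta+\sum_{r=1}^k\frac1{(n)_r}\sum^*_{i_1,\dots,i_r}(I-\widehat\Theta x_{i_1}x_{i_1}^\top)\cdots(I-\widehat\Theta x_{i_r}x_{i_r}^\top)\widehat\Theta. \tag{2.2}$$

The case $k=1$ is the usual debiased estimator. For fixed $k$, (2.2) is computable in polynomial time. Summing a geometric series gives

$$\mathbb E\widetilde\Theta^{[k]}=\Theta-(I-\widehat\Theta\Sigma)^{k+1}\Theta .$$

Each additional order thus gains a factor of order $\delta$ in bias. Its price in variance is described by

$$\sigma_k^2=(1+\gamma+\dots+\gamma^{k-1})/n,\qquad\sigma_0=0 .$$

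### 2.3 Debiasing under a Matrix ℓ₁ Error Bound

For $\ell_1$ errors we recentre the CLIME program of Cai et al. (2011), in the spirit of Li et al. (2023). Let $\check\Theta$ have columns

$$\check\theta_j\in\arg\min\{\|\theta-\widehat\Theta e_j\|_1:\|\widehat\Sigma\theta-e_j\|_\infty\le\lambda\},$$

with $\check\theta_j=0$ if the program is infeasible. Define

$$\overline\Theta=\check\Theta+\check\Theta^\top-\check\Theta^\top\widehat\Sigma\check\Theta. \tag{2.3}$$

## 3. Theoretical Results

Theorems 3.1–3.3 and Corollary 3.1 use the following assumption, and hold uniformly in $\widehat\Theta$ and $(j,l)$.

**Assumption 3.1 (Black-Box Model).** *The sample is Gaussian and independent of $\widehat\Theta$, and $0<\delta\le\bar\delta$ for a constant $\bar\delta<1$.*

Put

$$\Psi=\sum_{r\ge0}\min\{\gamma^r/n,\ \delta^{2r+2}\}.$$

**Theorem 3.1 (Minimax rate).** *Suppose that $\delta\le n^{-c}$ or $p\ge n^{1+c}$ for a constant $c>0$. Then $\mathcal R\asymp\Psi$. The rate is attained by $\widetilde\Theta^{[k]}_{jl}$, where $k$ is the least integer $r\ge0$ with $\delta^{2r+2}\le\max(1,\gamma)^r/n$.*

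Each term of the expansion of $\Theta$ around $\widehat\Theta$ can be estimated, at a cost $\gamma^r/n$, or ignored, at a cost $\delta^{2r+2}$. The theorem shows that no procedure avoids both costs. When variance dominates, the constant can also be identified.

**Theorem 3.2 (Asymptotic normality and the efficiency bound).** *Fix $k\ge1$. Suppose that $\delta\to0$ and $\delta^{k+1}=o(\sigma_k)$.*

*(i) Uniformly over $\Theta\in\mathcal N(\widehat\Theta,\delta)$,*

$$\frac{\widetilde\Theta^{[k]}_{jl}-\Theta_{jl}}{\hat\tau\sigma_k}\xrightarrow{d}N(0,1).$$

*Hence $\widetilde\Theta^{[k]}_{jl}\pm z_{1-\alpha/2}\hat\tau\sigma_k$ has asymptotic coverage $1-\alpha$.*

*(ii) If also $\sigma_k=o(\delta^k)$, then $\mathcal R=\{1+o(1)\}\sigma_k^2$, and $\widetilde\Theta^{[k]}_{jl}$ attains this risk.*

**Corollary 3.1 (Role of the $n^{-1/4}$ condition).** *Suppose that $\delta\to0$ and $\sqrt n\,\delta\to\infty$.*

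*(i) $n\mathcal R\to1$ if and only if $\min(n\delta^4,\gamma)\to0$.*

*(ii) If $\gamma\to\infty$, then $n\mathcal R=O(1)$ if and only if $\delta=O(n^{-1/4})$.*

*(iii) Let $\gamma\to\gamma_0\in(0,\infty)$. If $n^{-1/(2k)}\ll\delta\ll n^{-1/(2k+2)}$, then*

$$n\mathcal R\to1+\gamma_0+\dots+\gamma_0^{k-1}.$$

*If $\delta=n^{-o(1)}$, then $n\mathcal R$ tends to $(1-\gamma_0)^{-1}$ for $\gamma_0<1$ and to infinity for $\gamma_0\ge1$.*

In proportional dimension, accuracy of the initial estimator therefore pays off in discrete steps, at $\delta=n^{-1/4},n^{-1/6},n^{-1/8},\dots$. For $\gamma_0<1$, an initial estimator that converges more slowly than every power of $n$ gives no first-order gain over the rescaled inverse sample covariance.

When $\delta$ is fixed and $\gamma_0>1$, we use corrections of order about $\log n$ with different coefficients. For $\delta_0\in(0,1)$, put $y_*=2\delta_0/(1+\delta_0)$ and

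$$\omega(\gamma_0,\delta_0)=\frac{\int_{y_*}^{1}\{y(y-y_*)(\gamma_0-y_*y)\}^{-1/2}\,dy}{\int_{y_*}^{\sqrt{\gamma_0}}\{y(y-y_*)(\gamma_0-y_*y)\}^{-1/2}\,dy}\in(0,1). \tag{3.1}$$

**Theorem 3.3 (Minimax exponent).**

*(i) If $(\gamma,\delta)\to(\gamma_0,\delta_0)\in(1,\infty)\times(0,1)$, then*

$$\mathcal R=n^{-\omega(\gamma_0,\delta_0)+o(1)}.$$

*(ii) If $(\gamma,\delta)$ has no limit point in $(1,\infty)\times(0,1)$, then $\mathcal R=n^{o(1)}\Psi$.*

With $\widehat\Theta$ a multiple of $I$, part (i) covers all precision matrices whose spectrum lies in a given compact subinterval of $(0,\infty)$. The exponent is the harmonic measure of the circle $|y|=\sqrt{\gamma_0}$, seen from $y=1$, in the disc slit along $[0,y_*]$. Exponents of this kind are familiar in analytic continuation (Trefethen, 2020), and Polyanskiy et al. (2017) use related complex analysis for population recovery.

**Remark 1.** *The lower bounds compare mixtures that may both be far from $N(0,\widehat\Theta^{-1})$, so a second-moment comparison with that law is not enough. We use priors that cancel the determinant in the Gaussian likelihood, a device from the admissibility proofs of Kiefer and Schwartz (1965). Under our priors, one column of the data is conditionally Gaussian with precision $\phi(K)$, where $K$ is the Gram matrix of the nuisance columns and $\phi$ is rational. The corresponding precision entry is exactly $\phi(0)$. Estimation thus amounts to extrapolating $\phi$ from the spectrum of $K$ to zero.*

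The last result of this section concerns the norm used by Zheng et al. (2026). Its lower bound adapts the construction of Ren et al. (2015).

**Proposition 3.1 (Matrix $\ell_1$ errors).**

*(i) Suppose that the eigenvalues of $\Theta$ lie in $[c_1^{-1},c_1]$ and $\log p\le n$. Take $\lambda=A\sqrt{\log p/n}$ with $A=A(c_1)$ large. With probability at least $1-1/p$, for every $\widehat\Theta$, even one computed from the same sample,*

$$\|\overline\Theta-\Theta+\Theta(\widehat\Sigma-\Sigma)\Theta\|_{\max}\le4\lambda\|\widehat\Theta-\Theta\|_1 .$$

*(ii) If $p\ge n^{1+c}$ and $\sqrt{\log p/n}\le\delta\le1/2$, the minimax mean squared error for $\Theta_{jl}$ over $\{\|\Theta-I\|_1\le\delta\}$ is of order $(1+\delta^2\log p)/n$.*

For large $p$, the two conditions of Zheng et al. (2026) therefore belong to different norms. The critical error is $(\log p)^{-1/2}$ in the $\ell_1$ norm, in the range covered by (ii), and $n^{-1/4}$ in the spectral norm.

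## 4. Application to Differential Structure Detection

Consider $M$ independent Gaussian groups of size $n$ with $\Theta^{(m)}\in\mathcal N(\widehat\Theta^{(m)},\delta)$, where the initial estimators are independent of these samples. For $\mathbf c\ne0$, the target is $\sum_mc_m\Theta^{(m)}_{jl}$, and we normalize by $\hat\tau_{\mathbf c}^2=\sum_mc_m^2\hat\tau_m^2$.

**Theorem 4.1 (Linear contrasts).** *For fixed $M$ and $\delta\le\bar\delta$, Theorems 3.1–3.3 hold for this target, with $\hat\tau_{\mathbf c}$ in place of $\hat\tau$ and $\sum_mc_m\widetilde\Theta^{(m),[k]}_{jl}$ in place of $\widetilde\Theta^{[k]}_{jl}$.*

The next result gives the exact value of many similar graphs for testing a differential edge. Neither the graphs nor their differences need be sparse.

**Corollary 4.1 (Pairwise differences with auxiliary graphs).** *Let $\gamma\to\gamma_0\in(0,\infty)$, $1/(2k+2)<b<1/(2k)$ and $M\ge2+n^{2b}$. Suppose that all $\Theta^{(m)}$ lie in $\mathcal N(\Theta_\circ,n^{-b})$ for an unknown $\Theta_\circ$. Use the inverse pooled sample covariance of groups $3,\dots,M$ as the initial estimator for groups 1 and 2. Then*

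$$\frac{\widetilde\Theta^{(1),[k]}_{jl}-\widetilde\Theta^{(2),[k]}_{jl}-(\Theta^{(1)}_{jl}-\Theta^{(2)}_{jl})}{\sqrt2\,\hat\tau\sigma_k}\xrightarrow{d}N(0,1).$$

*Every estimator of this difference based on all $M$ groups has worst-case mean squared error at least $\{2-o(1)\}\tau_\circ^2\sigma_k^2$. Here $\tau_\circ^2=\Theta_{\circ,jj}\Theta_{\circ,ll}+\Theta_{\circ,jl}^2$, and $\hat\tau/\tau_\circ\to1$ in probability.*

## 5. Conclusion

For Gaussian data and an independent initial estimator whose relative spectral error is bounded away from one, we have determined the minimax risk for a precision entry up to $n^{o(1)}$ in every dimension. In the regimes of Theorems 3.1 and 3.2 we have also found its order and its leading constant, respectively. The usual debiasing formula is the first member of a hierarchy in which every member is optimal somewhere. The lower bounds concern procedures that know only the accuracy of the initial estimator, so further structure such as sparsity can lower the risk. The $n^{o(1)}$ factors in Theorem 3.3 remain to be determined.

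## Supplementary Material

### S1. Normalization and Upper Bounds

Replacing $x_i$ by $\widehat\Theta^{1/2}x_i$, we may assume $\widehat\Theta=I$. After rescaling, the target is $u^\top\Theta v$ for unit vectors $u,v$, and $\hat\tau^2=1+(u^\top v)^2\in[1,2]$.

Put $\kappa=(1+\delta)/(1-\delta)$. We sometimes multiply the data by $\sqrt{1-\delta}$. Their precision matrix is then $\Omega=\Theta/(1-\delta)$, which ranges over $I\preceq\Omega\preceq\kappa I$. We call this the one-sided scale.

For a polynomial $P(t)=\sum_mP_mt^m$, let

$$U(P)=\sum_m\frac{P_m}{(n)_m}\sum^*u^\top x_{i_1}x_{i_1}^\top\cdots x_{i_m}x_{i_m}^\top v .$$

The estimator (2.2) corresponds to $P^{[k]}(t)=\sum_{r\le k}(1-t)^r$.

Work in a basis where $\Sigma=\mathrm{diag}(t_1,\dots,t_p)$. Write $x_i=\Sigma^{1/2}G_i$ and $H_i=G_iG_i^\top-I$. For an array $F$ indexed by $\alpha=(\alpha_0,\dots,\alpha_r)$, define

$$V_r(F)=\frac1{(n)_r}\sum^*\sum_\alpha F(\alpha)\prod_{s=1}^r(H_{i_s})_{\alpha_{s-1}\alpha_s}.$$

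Substitute $x_ix_i^\top=\Sigma+\Sigma^{1/2}H_i\Sigma^{1/2}$ in $U(P)$. The divided difference of $t^m$ at $r+1$ points is the sum of all monomials of degree $m-r$ in those points. Hence

$$U(P)=u^\top P(\Sigma)v+\sum_{r=1}^{\deg P}V_r(F_r),\qquad F_r(\alpha)=u_{\alpha_0}v_{\alpha_r}P[t_{\alpha_0},\dots,t_{\alpha_r}]\sqrt{t_{\alpha_0}t_{\alpha_r}}\prod_{s=1}^{r-1}t_{\alpha_s}. \tag{S.1}$$

The terms $V_r$ are centred and mutually orthogonal.

**Lemma S1.** *If $|F(\alpha)|\le A|u_{\alpha_0}v_{\alpha_r}|$ for all $\alpha$, then*

$$\mathbb EV_r(F)^2\le\frac{3A^2}{(n)_r}\prod_{s=2}^r(p+2s).$$

*For $F_r^0(\alpha)=u_{\alpha_0}v_{\alpha_r}$ and fixed $r$, we have $(n)_r\mathbb EV_r(F^0_r)^2=\hat\tau^2p^{r-1}+O(p^{r-2})$, with no error term when $r=1$.*

*Proof.* We have $\mathbb E H_{ab}H_{cd}=1\{a=c,b=d\}+1\{a=d,b=c\}$. Thus $(n)_r\mathbb EV_r^2$ is a sum over gluings of two chains of $r$ factors. A gluing consists of a bijection between the factors and an orientation for each factor.

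The first chain has $2r$ factor ends, and its inner indices form $r-1$ fixed pairs of ends. A gluing transfers the $r-1$ inner pairs of the second chain to these ends. Join the two remaining ends to two labelled extra points. The result is a perfect matching of $2r+2$ points, and it determines the gluing.

Together with the fixed pairs, this matching forms some cycles and two paths. On summing over indices, each cycle contributes $p$, and each path contributes at most one by the Cauchy–Schwarz inequality.

Let $N_r$ be the sum of $p^{\#\text{cycles}}$ over all perfect matchings. A given fixed pair is either matched to itself, or inserted in one of $2r$ ways into a matching of the other points. So $N_r=(p+2r)N_{r-1}$ and $N_1=3$, which proves the bound.

There are $r-1$ cycles only if every fixed pair is matched to itself. The gluing is then the identity or the reversal. For $F_r^0$, these contribute $p^{r-1}$ and $(u^\top v)^2p^{r-1}$. ∎

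For fixed $k$, all $t_\alpha$ equal $1+O(\delta)$, and the divided differences of $P^{[k]}$ of order $r\le k$ equal $(-1)^r+O(\delta)$. Also $P^{[k]}(t)-1/t=-(1-t)^{k+1}/t$. Lemma S1 gives

$$U(P^{[k]})-u^\top\Theta v=\sum_{r=1}^k(-1)^rV_r(F_r^0)+O_{L_2}(\delta\sigma_k+\delta^{k+1}), \tag{S.2}$$

where the sum has variance $\{1+O(1/n)\}\hat\tau^2\sigma_k^2$.

### S2. Proof of Theorem 3.2(i)

We use the fourth moment theorem and its multivariate form (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider multiple Gaussian integrals of fixed distinct orders whose variances converge. If all nontrivial contractions of their symmetric kernels tend to zero, then they converge jointly to independent normal variables.

The variable $(n)_rV_r(F_r^0)$ is the multiple integral of order $2r$, with respect to $(G_{i\alpha})$, of the tensor

$$\sum^*\sum_\alpha u_{\alpha_0}v_{\alpha_r}\bigotimes_{s=1}^r(e_{i_s,\alpha_{s-1}}\otimes e_{i_s,\alpha_s}).$$

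Drop the restriction to distinct indices. The new tensor has squared norm $n^rp^{r-1}$, and differs from the old one by a fraction $O(n^{-1/2})$ of its norm. It is a tensor product of $u$, $v$ and identity matrices of size $n$ or $p$, with one identity linking each two consecutive slots.

Every nontrivial partition of the $2r$ slots into two sets cuts a link. The corresponding matrix flattening therefore has squared spectral norm at most $n^{r-1}p^{r-1}$ or, if $r\ge2$, at most $n^rp^{r-2}$.

After division by $(n)_r\sigma_k$, the original tensor thus has norm $O(1)$, and all its flattenings have spectral norm $O(n^{-1/2})$. Symmetrization preserves both bounds. A contraction has the form $AA^\top$ for a flattening $A$, so its Frobenius norm is $O(n^{-1/2})$. Passing to subsequences on which the normalized variances converge, and using (S.2), proves the claim. ∎

### S3. The Main Lower Bound

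The matrix $(uv^\top+vu^\top)/2$ has rank at most two and squared Frobenius norm $\hat\tau^2/2$. After a rotation,

$$u^\top\Theta v/\hat\tau=2^{-1/2}(\beta_1\Theta_{11}+\beta_2\Theta_{22}),\qquad\beta_1^2+\beta_2^2=1 .$$

We use the van Trees inequality (Gill and Levit, 1995) with prior density $\cos^2(\pi t/2)$ on $[-1,1]$. If a smooth family has Fisher information at most $\bar I$, and the target is affine in $t$ with slope $s$, then the Bayes risk is at least $s^2/(\pi^2+\bar I)$. The family $\Theta=I+t\delta\,\mathrm{diag}(\beta_1,\beta_2,0,\dots,0)$ gives

$$\mathcal R\ge\{n(1-\delta)^{-2}+2\pi^2\delta^{-2}\}^{-1}. \tag{S.3}$$

Let $\mu_\gamma$ be the Marchenko–Pastur law with mean one and variance $1/\gamma$, including its atom at zero if $\gamma<1$. Fix $\varepsilon\in(0,1/2]$. The support of $\mu_\gamma$ lies in

$$J=\big[\{1-(1+\varepsilon)\gamma^{-1/2}\}_+^2,\ \{1+(1+\varepsilon)\gamma^{-1/2}\}^2\big].$$

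Define

$$\|f\|_J=\sup_J|f|+\gamma^{-1/2}\sup_J|f'|,\qquad s_\gamma(a)=a\Big\{1-\frac1\gamma\int\frac{ax}{1+ax}\,d\mu_\gamma(x)\Big\}\le a .$$

**Lemma S2.** *Let $f(x)=w_0+\sum_{i=1}^rw_i/(1+a_ix)$ be a nonzero real function, and put $\|f\|_*=\sum_{i=0}^r|w_i|$. Suppose that*

$$\gamma\ge\varepsilon,\qquad r\le\varepsilon^{-1}\log n,\qquad0<a_i\le a\le\delta/\varepsilon,\qquad s_\gamma(a)\le(1-\varepsilon)(\kappa-1).$$

*Then, for large $n$,*

$$\mathcal R\ge\frac{(1-\delta)^2f(0)^2}{n\int f^2d\mu_\gamma+o(n)\|f\|_J^2+C\delta^{-2}\|f\|_*^2}-e^{-c\sqrt n},$$

*where $c$, $C$ and the $o(n)$ term depend only on $\varepsilon$.*

*Proof.* Use the one-sided scale. By homogeneity, assume $\|f\|_*=\eta\delta$, where $\eta\le1$ is a small constant chosen in Step 4.

*Step 1: the prior and the marginal law.* Put $d=p-2$. For $t\in[-1,1]$ and $\nu=1,2$, define

$$w_{\nu i}=|w_i|+t\beta_\nu w_i\ge0,\qquad\phi_\nu(x)=1+w_{\nu0}+\sum_{i\ge1}\frac{w_{\nu i}}{1+a_ix}.$$

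For vectors $\xi_{\nu i}$, $1\le i\le r$, supported on the last $d$ coordinates, let

$$\Omega=I+\sum_\nu w_{\nu0}e_\nu e_\nu^\top+\sum_{\nu}\sum_{i\ge1}(\sqrt{w_{\nu i}}\,e_\nu+\xi_{\nu i})(\sqrt{w_{\nu i}}\,e_\nu+\xi_{\nu i})^\top .$$

Then $\Omega\succeq I$, and $\Omega_{\nu\nu}=\phi_\nu(0)$ for every $\xi$. The normalized target is therefore affine in $t$, with slope $(1-\delta)f(0)/\sqrt2$.

Given $t$, draw $\xi$ from the density proportional to

$$(\det\Omega)^{-n/2}\exp\Big\{-\frac d2\sum_{\nu,i}\|\xi_{\nu i}\|^2/a_i\Big\}.$$

This is integrable because $\det\Omega\ge1$. Write the $n\times p$ data matrix as $(X_1,X_2,Z)$, and put $K=ZZ^\top/d$. The determinants in the prior and the likelihood cancel. For $\xi\sim N(0,aI/d)$ and $z\in\mathbb R^n$,

$$\mathbb E\,e^{-\|z+Z\xi\|^2/2}=\det(I+aK)^{-1/2}e^{-z^\top(I+aK)^{-1}z/2}.$$

The marginal density of the data is therefore proportional to

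$$e^{-\|Z\|_F^2/2}\prod_{i\ge1}\det(I+a_iK)^{-1}\exp\Big\{-\frac12\sum_\nu X_\nu^\top\phi_\nu(K)X_\nu\Big\}. \tag{S.4}$$

Given $Z$, the columns $X_\nu$ are independent $N(0,\phi_\nu(K)^{-1})$ vectors. Moreover, (S.4) is an exponential family in $t$, with statistic $-\frac12\sum_\nu\beta_\nu X_\nu^\top f(K)X_\nu$. Its Fisher information $I(t)$ is the variance of this statistic. Conditioning on $Z$ and using $\phi_\nu\ge1$ gives

$$2I(t)\le(\beta_1^2+\beta_2^2)\,\mathbb E_t\operatorname{tr}f^2(K)+\tfrac12\operatorname{Var}_t\{\operatorname{tr}h(K)\},\qquad h=\sum_\nu\beta_\nu f/\phi_\nu. \tag{S.5}$$

*Step 2: the law of $Z$.* Let $\mathbb Q$ be the standard Gaussian law of $Z$. Singular values are 1-Lipschitz for the Frobenius norm. Hence $Z\mapsto\operatorname{tr}\psi(K)$ has Lipschitz constant at most

$$2\sqrt{n/d}\ \sup_{x\ge0}\sqrt x\,|\psi'(x)|. \tag{S.6}$$

By (S.4), the density of $Z$ relative to $\mathbb Q$ is proportional to $e^{-\operatorname{tr}\ell(K)}$, where

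$$\ell(x)=\sum_{i\ge1}\log(1+a_ix)+\tfrac12\sum_\nu\log\phi_\nu(x).$$

Since $|\ell'(x)|\le(r+1)a/(1+ax)$, the constant (S.6) for $\ell$ is $O(\log n)$. By Gaussian concentration and Jensen's inequality, the relative density has $L_2(\mathbb Q)$ norm $e^{O(\log^2n)}$. Thus every event $\mathcal A$ determined by $Z$ satisfies

$$\mathbb P_t(\mathcal A)\le e^{O(\log^2n)}\mathbb Q(\mathcal A)^{1/2}.$$

Under $\mathbb Q$, for $s>0$, the square roots of the eigenvalues of $ZZ^\top$ lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). So the spectrum of $K$ lies in $J$ with probability at least $1-2e^{-cn}$.

For a smooth $\psi$ on $J$, let $\bar\psi$ be its continuous extension by constants. Its constant (S.6) is at most $C\|\psi\|_J$. Consequently, outside an event of $\mathbb P_t$-probability $e^{-c\sqrt n}$,

$$|\operatorname{tr}\psi(K)-\mathbb E_{\mathbb Q}\operatorname{tr}\bar\psi(K)|\le n^{1/4}\|\psi\|_J. \tag{S.7}$$

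We also have

$$\mathbb E_{\mathbb Q}\operatorname{tr}\bar\psi(K)=n\int\psi\,d\mu_\gamma+o(n)\|\psi\|_J. \tag{S.8}$$

Indeed, the mean spectral law of $\sqrt\gamma(K-I)$ and the corresponding image of $\mu_\gamma$ are at bounded-Lipschitz distance $o(1)$. This follows along subsequences from Marchenko and Pastur (1967) when $\gamma$ converges, and from the semicircle limit of Bai and Yin (1988) when $\gamma\to\infty$.

*Step 3: the information.* Apply (S.7) to $f^2$ and $h$, and (S.8) to $f^2$. We have $\|f^2\|_J\le2\|f\|_J^2$ and $\|h\|_J\le C\|f\|_J$. On $[0,\infty)$ we have $|f|\le1$ and $|h|\le2$, so the exceptional events contribute $O(n^2e^{-c\sqrt n})$ to (S.5). Uniformly in $t$,

$$2I(t)\le n\int f^2d\mu_\gamma+o(n)\|f\|_J^2+o(1). \tag{S.9}$$

*Step 4: the prior concentrates on the parameter space.* Let $\Xi$ be the matrix with columns $\xi_{\nu i}$. Since $\sum_{i\ge0}w_{\nu i}\le2\eta\delta$,

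$$\|\Omega-I\|^{1/2}\le2\sqrt{2\eta\delta}+\|\Xi\|.$$

We bound $\Xi$ under the joint law of $\xi$ and the data. Given the data, its columns are independent, with

$$\xi_{\nu i}\sim N(-\sqrt{w_{\nu i}}\,C_iZ^\top X_\nu,\ C_i),\qquad C_i=(dI/a_i+Z^\top Z)^{-1}\preceq C_*:=(dI/a+Z^\top Z)^{-1}.$$

We have $\|C_iZ^\top\|^2\le a/(4d)$, and $\|X_\nu\|^2\le2n$ except with probability $e^{-cn}$. On that event, the conditional mean of $\Xi$ has squared Frobenius norm at most $C\eta\delta$.

Let $\Xi^\circ$ be the centred part of $\Xi$. For a unit vector $z$, the vector $\Xi^\circ z$ is conditionally Gaussian with covariance at most $C_*\preceq aI/d$. Hence

$$\|\Xi^\circ z\|\le(\operatorname{tr}C_*)^{1/2}+n^{1/4}\sqrt{a/d}$$

except with probability $e^{-\sqrt n/2}$. A $1/n$-net of the unit sphere in $\mathbb R^{2r}$ needs only $e^{O(\log^2n)}$ points. Also, by (S.7) and (S.8),

$$\operatorname{tr}C_*=a\big[1-d^{-1}\operatorname{tr}\{aK(I+aK)^{-1}\}\big]=s_\gamma(a)+o(a).$$

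Altogether, except with probability $e^{-c\sqrt n}$,

$$\|\Omega-I\|^{1/2}\le\sqrt{(1-\varepsilon)(\kappa-1)}+\{C\sqrt\eta+o(1)\}\sqrt\delta .$$

Since $\kappa-1\ge2\delta$, a small $\eta=\eta(\varepsilon)$ gives $\Omega\preceq\kappa I$ on this event.

*Step 5: conclusion.* The normalized target lies in $[-2,2]$, both on the parameter space and under the prior. Estimators may thus be restricted to that interval. By Step 4, the Bayes risk is at most $\mathcal R+16e^{-c\sqrt n}$. Apply the van Trees inequality to (S.4), using (S.9) and $1=\eta^{-2}\delta^{-2}\|f\|_*^2$. ∎

### S4. Proofs of Theorem 3.1, Theorem 3.2(ii) and Corollary 3.1

In the variable $z=\sqrt\gamma(x-1)$, the orthonormal polynomials of $\mu_\gamma$ satisfy

$$q_0=1,\qquad q_1=z,\qquad q_{r+1}=(z-\gamma^{-1/2})q_r-q_{r-1}$$

(Kusalik et al., 2007). By induction, $q_r$ equals $(-\sqrt\gamma)^r$ at $x=0$.

Fix $k\ge1$, suppose that $\gamma\ge\varepsilon$, and take

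$$f(x)=\frac{\sum_{r=0}^k(-1)^rc_rq_r}{\prod_{i=1}^k(1+i\delta x/k)}.$$

Lemma S2 applies with $a=\delta$, because $s_\gamma(\delta)\le\delta\le(\kappa-1)/2$. The denominator is at least one on $[0,\infty)$, and $z$ is bounded on $J$. Therefore

$$f(0)=\sum_rc_r\gamma^{r/2},\qquad\int f^2d\mu_\gamma\le\sum_rc_r^2,\qquad\|f\|_J^2\le C\sum_rc_r^2 .$$

For $s\le k$, rescaling $x$ shows that $x^s/\prod_i(1+i\delta x/k)$ has $\|\cdot\|_*$ norm $O(\delta^{-s})$. The coefficients of $q_r$ as a polynomial in $x$ are $O(\gamma^{r/2})$. Hence $\|f\|_*^2\le C\sum_rc_r^2\gamma^r\delta^{-2r}$. Optimizing over $(c_r)$ yields

$$\mathcal R\ge\{1-o(1)\}(1-\delta)^2\sum_{r=0}^k\Big(\frac n{\gamma^r}+\frac C{\delta^{2r+2}}\Big)^{-1}-e^{-c\sqrt n}. \tag{S.10}$$

*Theorem 3.1.* Under either hypothesis, the order $k$ in the theorem is bounded. By (S.2), $\mathcal R\lesssim\sigma_k^2+\delta^{2k+2}$.

If $k=0$ or $\gamma<1$, this bound and $\Psi$ are both of order $\min(1/n,\delta^2)$, and (S.3) matches them. Otherwise, the terms of $\Psi$ equal $\gamma^r/n$ for $r<k$ and $\delta^{2r+2}$ for $r\ge k$. Thus $\Psi\asymp\sigma_k^2+\delta^{2k+2}\ge1/n$, and (S.10) gives the lower bound. ∎

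*Theorem 3.2(ii).* The upper bound is (S.2). For $r<k$ we have $\gamma^r/n\le\sigma_k^2=o(\delta^{2r+2})$. The lower bound follows from (S.10) along subsequences with $\gamma$ bounded below, and from (S.3) along those with $\gamma\to0$. ∎

*Corollary 3.1.* For $p\le n-4$, the inverse Wishart moment formulas show that $(n-p-1)\{(n\widehat\Sigma)^{-1}\}_{jl}$ is unbiased, with variance

$$\frac{(n-p-1)\Theta_{jj}\Theta_{ll}+(n-p+1)\Theta_{jl}^2}{(n-p)(n-p-3)}.$$

Together with (S.2), this gives all the upper bounds, on passing to subsequences in (i). By (S.3), $\liminf n\mathcal R\ge1$. The terms $r=0,1$ of (S.10) give necessity in (i) and (ii). The first claim of (iii) is Theorem 3.2(ii). The lower bound in the second is (S.10) with $k$ arbitrarily large. ∎

### S5. Proof of Theorem 3.3

Since $\mathcal R$ is monotone in $\delta$ and $\omega$ is continuous, we may fix $\delta=\delta_0$ in part (i). Put $R=\sqrt{\gamma_0}$ and $E=[0,y_*]$. On the one-sided scale, the eigenvalues of $I-\Sigma$ lie in $E$, because $y_*=1-1/\kappa$.

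**A conformal map.** Let $g(y)$ be a positive multiple of

$$\int_{y_*}^y\{z(z-y_*)(\gamma_0-y_*z)\}^{-1/2}dz .$$

By the Schwarz–Christoffel formula, the multiple can be chosen so that $g$ maps the upper half-plane onto a rectangle $\{0<\Re g<2L,\ 0<\Im g<\pi\}$. The intervals $E$, $[y_*,\gamma_0/y_*]$ and $(-\infty,0]$ go to its left, bottom and top sides.

The inversion $y\mapsto\gamma_0/\bar y$ exchanges $0$ with $\infty$ and $y_*$ with $\gamma_0/y_*$. It therefore corresponds to reflecting the rectangle in its vertical midline. Thus $\Re g=L$ on $|y|=R$, and $\omega=g(1)/L$.

By reflection in the real axis, $\Re g/L$ extends to a harmonic function on $\{|y|<R\}\setminus E$, equal to zero on $E$ and one on the circle. Similarly, for each integer $N$, the function $\cosh(Ng)$ is analytic on $|y|<\gamma_0/y_*$.

**Upper bound in (i).** Take $N=\lceil\log n/(2L)\rceil$ and

$$Q(y)=\frac{\cosh\{Ng(y)\}}{\cosh\{Ng(1)\}}.$$

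Then $Q(1)=1$, $|Q|\le2n^{-\omega/2}$ on $E$, and $|Q|\le Cn^{(1-\omega)/2}$ on $|y|\le R$.

The function $\{1-Q(y)\}/(1-y)$ is analytic on this disc. Truncate its Taylor series at degree $D=\lceil\log n/\log R\rceil$ and substitute $y=1-t$. By Cauchy's estimates, the resulting real polynomial $P$ satisfies

$$\sup_{1/\kappa\le t\le1}|P(t)-1/t|\le Cn^{-\omega/2},\qquad P_{\max}:=\max_{|z-1|=R}|P(z)|\le CDn^{(1-\omega)/2}.$$

For $|z-1|=R$ and $0<t\le1$, we have $|z-t|\ge R-1+t\ge Rt$. The contour formula for divided differences then bounds the arrays in (S.1):

$$|F_r(\alpha)|\le\kappa R^{-r}P_{\max}|u_{\alpha_0}v_{\alpha_r}|.$$

Since $D=O(\log n)$, Lemma S1 gives $\operatorname{Var}U(P)\le n^{-1+o(1)}P_{\max}^2$. Hence $\mathcal R\le n^{-\omega+o(1)}$. This argument needs only $\limsup\gamma\le\gamma_0$.

**Lower bound in (i).** For $z\in E$, define the Blaschke factor

$$\chi_z(y)=\frac{R(y-z)}{R^2-zy}.$$

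It has modulus one on $|y|=R$, and $|\chi_z(y)|\le\rho$ for $y,z\in E$, with a constant $\rho<1$.

Choose $r$ and $z_1,\dots,z_r\in E$ to maximize $n^{r/2}\prod_{i<m}|\chi_{z_m}(z_i)|$, as for Fekete points. A maximizer exists because $\rho<1$. Comparing it with the sets obtained by adding or deleting one point gives

$$\max_{y\in E}\prod_i|\chi_{z_i}(y)|\le n^{-1/2},\qquad\min_i\prod_{m\ne i}|\chi_{z_m}(z_i)|\ge n^{-1/2}.$$

The second inequality forces $r=O(\log n)$. The first, with the maximum principle on the slit disc, gives $\prod_i\chi_{z_i}(1)\le n^{-(1-\omega)/2}$.

Fix a small $\zeta>0$. Move the points by the increasing affine map from $E$ onto $[\zeta,y_*-\zeta]$, and call their images $y_1<\dots<y_r$. Each factor $|\chi_{z_m}(z_i)|$ or $\chi_{z_i}(1)$ changes by a ratio $e^{O(\zeta)}$. So $B=\prod_i\chi_{y_i}$ satisfies

$$0<B(1)\le n^{-(1-\omega)/2+C\zeta},\qquad\min\{|B(0)|,\ |B'(y_1)|,\dots,|B'(y_r)|\}\ge c_\zeta n^{-1/2-C\zeta}, \tag{S.11}$$

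where $C$ does not depend on $\zeta$. For $B(0)$ we used $|\chi_{y_m}(0)|\ge|\chi_{y_m}(y_1)|$ and $|\chi_{y_1}(0)|\ge\zeta/R$.

Now put

$$x(y)=1+\frac1{\gamma_0}-\frac y{\gamma_0}-\frac1y=-\frac{(1-y)(1-y/\gamma_0)}y .$$

This map has degree two and is invariant under $y\mapsto\gamma_0/y$. Since $B(\gamma_0/y)=1/B(y)$, there is a real rational function $f$ with

$$f\{x(y)\}=B(y)+1/B(y).$$

It is finite at infinity and has simple poles at the points $x(y_i)<0$. Thus it has the form required in Lemma S2, with

$$a_i=-1/x(y_i),\qquad w_i=a_i\,x'(y_i)/B'(y_i),\qquad w_0=B(0)+1/B(0).$$

By (S.11) and $x(1)=0$,

$$f(0)\ge n^{(1-\omega)/2-C\zeta},\qquad\|f\|_*\le C_\zeta n^{1/2+C\zeta}\log n .$$

On the annulus $\big||y|-R\big|<\zeta$ we have $|B+1/B|\le2n^{C\zeta}$. The image of this annulus is an open neighbourhood of $[(1-1/R)^2,(1+1/R)^2]$. For small $\varepsilon$ and large $n$, Cauchy's estimate therefore gives $\|f\|_J\le C_\zeta n^{C\zeta}$.

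It remains to check the condition on $a$. For $0<y<1$, the Stieltjes transform of the Marchenko–Pastur law is

$$\int\frac{d\mu_{\gamma_0}(s)}{s-x(y)}=\frac y{1-y/\gamma_0}.$$

For $a=-1/x(y)$, this gives $s_{\gamma_0}(a)=y/(1-y)$. Take $y=y_*-\zeta$. Then $a_i\le a$, and

$$s_{\gamma_0}(a)<y_*/(1-y_*)=\kappa-1.$$

So Lemma S2 applies for small $\varepsilon$ and large $n$, and yields $\mathcal R\ge n^{-\omega-C\zeta-o(1)}$. Letting $\zeta\downarrow0$ proves (i).

**Proof of (ii).** We argue along subsequences on which $\gamma$ and $\delta$ have limits, allowing $\gamma\to\infty$. Theorem 3.1 covers $\delta\le n^{-1/2}$, so assume $\delta>n^{-1/2}$.

Suppose first that $\lim\gamma\le1$. Splitting the series at $r=C\log n$ shows that $\Psi=n^{-1+o(1)}$. The lower bound is (S.3). The upper bound follows from that in (i), because $\omega(\gamma_0,\bar\delta)\to1$ as $\gamma_0\downarrow1$.

Otherwise, $\gamma\ge1$ eventually and $\gamma/\delta^2\to\infty$. The order $k$ defined in Theorem 3.1 is then $o(\log n)$. For $P^{[k]}$, Cauchy's estimates give $|F_r(\alpha)|\le C^k|u_{\alpha_0}v_{\alpha_r}|$. By Lemma S1,

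$$\mathcal R\le C^k(\sigma_k^2+\delta^{2k+2})\le n^{o(1)}\Psi.$$

For the lower bound, let $1\le r\le k$ and take

$$f(x)=(1-x)^r\Big/\prod_{i=1}^r(1+i\delta x/r).$$

Then $f(0)=1$ and $\|f\|_J\le C^r\gamma^{-r/2}$. Its partial fraction coefficients satisfy $|w_i|\le(2r/\delta)^r/\{i!(r-i)!\}$, so $\|f\|_*\le(4e/\delta)^r$. Lemma S2 with $a=\delta$ gives

$$\mathcal R\ge C^{-r}\min\{\gamma^r/n,\delta^{2r+2}\}-e^{-c\sqrt n}.$$

The term $r=0$ is covered by (S.3). The largest of these $k+1$ terms of $\Psi$ is at least $c\Psi/(k+1)$, and $\Psi\ge1/n$. This proves (ii). ∎

### S6. Remaining Proofs

*Proposition 3.1(i).* By Bernstein's inequality and a union bound, $\|\widehat\Sigma\Theta-I\|_{\max}\le\lambda$ with probability at least $1-1/p$. On this event the true columns are feasible, so $\Delta=\check\Theta-\Theta$ satisfies $\|\Delta\|_1\le2\|\widehat\Theta-\Theta\|_1$. Apply Hölder's inequality to the identity

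$$\overline\Theta-\Theta+\Theta(\widehat\Sigma-\Sigma)\Theta=-\Delta^\top(\widehat\Sigma\Theta-I)-(\widehat\Sigma\check\Theta-I)^\top\Delta .$$

*Proposition 3.1(ii).* For the upper bound, take $\widehat\Theta=I$ in (i) and truncate $\overline\Theta_{jl}$ to $[-2,2]$.

For the lower bound, let $u$ be the unit vector proportional to $e_j+e_l$. The two precision matrices $I$ and $I+c'n^{-1/2}uu^\top$, with $c'$ small, give the term $1/n$.

Next let $v$ have $s=\lfloor\delta\sqrt{n/\log p}\rfloor$ entries equal to $a=c'\sqrt{\log p/n}$, placed uniformly at random outside $\{j,l\}$. Take $\Sigma_v=I+uv^\top+vu^\top$. Then

$$\Sigma_v^{-1}-I=\frac{\|v\|^2uu^\top+vv^\top-uv^\top-vu^\top}{1-\|v\|^2}.$$

For small $c'$, this matrix has $\ell_1$ norm at most $\delta$, and its $(j,l)$ entry is at least $sa^2/2$. Let $v'$ be an independent copy of $v$. The likelihood ratio of the mixture to $N(0,I)^{\otimes n}$ has second moment

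$$\mathbb E(1-v^\top v')^{-n}\le\mathbb Ee^{2nv^\top v'}\le\exp\{s^2e^{2na^2}/(p-2)\}\to1 .$$

The second inequality compares the hypergeometric overlap of the supports with a binomial variable. The limit holds for small $c'$ because $s^2\le n\le p^{1/(1+c)}$. Le Cam's method gives a lower bound of order $s^2a^4\asymp\delta^2\log p/n$. ∎

*Theorem 4.1.* The upper bounds and normality follow from independence and $\sum_m|c_m|\hat\tau_m\le\sqrt M\hat\tau_{\mathbf c}$.

For the lower bounds, normalize and rotate each group as in Section S3. The normalized target becomes $2^{-1/2}\sum_{m,\nu}\beta_{m\nu}\Theta^{(m)}_{\nu\nu}$, with $\sum_{m,\nu}\beta_{m\nu}^2=1$. Use the constructions of that section independently across groups, with a common $t$ and coefficients $\beta_{m\nu}$. The slope of the target is unchanged. Fisher informations add, so (S.5) again gives (S.9). Hence (S.3) and Lemma S2 hold for the contrast, and all the lower bounds were derived from these two statements. ∎

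*Corollary 4.1.* Let $\overline\Sigma$ be the pooled sample covariance, which uses $N=(M-2)n$ observations. Bernstein's inequality on a $1/4$-net of the unit sphere gives

$$\|\Theta_\circ^{1/2}\overline\Sigma\,\Theta_\circ^{1/2}-I\|\le C(n^{-b}+\sqrt{p/N})\le C'n^{-b}$$

with probability at least $1-2e^{-p}$. On this event, $\Theta^{(1)}$ and $\Theta^{(2)}$ lie in $\mathcal N(\overline\Sigma^{-1},C''n^{-b})$, and $\hat\tau/\tau_\circ\to1$. Applying Theorem 4.1 conditionally on groups $3,\dots,M$ gives normality.

For the lower bound, reveal $\Theta_\circ$ and set $\Theta^{(m)}=\Theta_\circ$ for $m\ge3$. Those groups then carry no information, and Theorem 4.1 applies to the first two with $\delta=n^{-b}$. ∎
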